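# The Exact Minimax Regret of In-Trajectory Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-trajectory inverse reinforcement learning (IRL) revises a reward function after each state-action pair of a single unfinished demonstration. Liu and Zhu introduced the problem and gave an $O(\log T)$ regret bound for linear rewards, without a lower bound. This paper determines the minimax regret, including its constant. Let $\gamma$ be the discount factor and $\lambda$ the meta-regularization weight, and let features have norm at most one. For the discounted regret of Liu and Zhu, the minimax value is exactly $1/(2\lambda(1-\gamma)(1-\gamma^T))$, and a learner that never looks at the trajectory attains it. We therefore also solve the undiscounted problem. We give a closed form that equals its minimax value for every $T$ when $\gamma\ge 1/2$, and is within $1/(2\lambda)$ of it otherwise. The value grows as $\log T/(2\lambda(1-\gamma^2))$. An algorithm with one policy update and one reward update per observation attains it up to an additive term that is bounded in $T$. The upper bounds need neither ergodicity nor any assumption on the expert.

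## 1 Introduction

IRL explains an expert's behavior by a reward function, usually fitted to finished demonstrations [2, 3]. Liu and Zhu [1] ask for a reward estimate at every step of a demonstration that is still in progress. Their loss at time $t$ is the negative log-likelihood of the expert's action plus a quadratic penalty around a meta-prior, all multiplied by $\gamma^t$. For linear rewards and ergodic dynamics, their Theorem 2 bounds the regret of their algorithm, MERIT-IRL, by $D_4+D_5(\log T+1)$. The coefficient $D_5$ contains a factor $(1-\gamma)^{-4}$ and the volume of the state-action space.

This bound raises two questions. The weights $\gamma^t$ are summable, so every bounded sequence of estimates has bounded regret. What is the best possible bound, and how much does observing the trajectory improve it? Moreover, the logarithm in [1] appears when the proof discards these weights. What is the best possible regret when all steps count equally?

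**Contribution statement.** This paper answers both questions.

First, we compute the minimax discounted regret for all $T$, $\gamma$ and $\lambda$ (Theorem 1). It is attained by a reward fixed before the trajectory starts. Under the criterion of [1], observations do not improve the worst-case guarantee at all.

Second, we compute the minimax undiscounted regret (Theorem 2). With $H=1/(1-\gamma)$ and $H_n=1+\gamma+\dots+\gamma^{n-1}$, it equals $M_T/\lambda$ for $\gamma\ge1/2$, where

$$
M_T\triangleq\frac{H^2}{2T}+\frac H2\sum_{t=1}^{T-1}\frac1{(1+\gamma)t+2\gamma H_{T-t}} . \tag{1}
$$

The optimal learner solves one strongly convex problem per observation. A single-loop version that does not know $T$ loses only a bounded additive term (Theorem 3).

Third, we show that small instances are already hard. Five states force the leading constant $1/(2\lambda(1-\gamma^2))$ (Proposition 1). Three states, four actions and two experts of bounded norm force discounted regret of order $H_T$ (Proposition 2).

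## 2 Related works

**IRL.** The closest work is [1], and we know of no earlier lower bound for its problem. Paper [4] studies online IRL when finished trajectories arrive in sequence. Paper [3] gives the single-loop scheme that both [1] and our Theorem 3 build on. Paper [5] proves $O(1/n)$ rates and a local minimax lower bound for $n$ independent finished trajectories. It uses the telescoping of the log-likelihood along a trajectory, which also appears in [2, 3] and which we use too. It does not treat regret within a trajectory.

**Minimax online learning.** Exact values are known for the strongly convex game [6], Gaussian density estimation [7] and quadratic time series prediction [8]. We borrow their method of quadratic potentials, and we use randomized adversaries as in [9]. These results do not cover our losses, which are differences of convex functions. Even for convex losses, applying [6] with our gradient bound would give a coefficient of order $H^2/\lambda$ in front of $\log T$, whereas the true order is $H/\lambda$. Our learner uses the part of the next loss that is known in advance, an idea from the forecaster of [10, 11]. Proposition 2 is in the spirit of the gap between proper and improper logistic regression [12, 13].

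## 3 Problem Formulation

The learner knows a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,\gamma,P_0,P)$ with $\gamma\in[0,1)$, a meta-prior $\bar\theta\in\mathbb R^d$, a weight $\lambda>0$, and features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$. For a feature bound $C$, replace $\lambda$ by $\lambda/C^2$ in the regret bounds. The reward is $r_\theta=\langle\theta,\phi\rangle$. Its entropy-regularized optimal policy and value are $\pi_\theta$ and $V_\theta$ (Appendix A.1).

An expert generates $s_0,a_0,s_1,a_1,\dots$ in the MDP. A learner chooses $\theta_t$ from $(s_i,a_i)_{i<t}$, possibly at random, and pays

$$
\ell_t(\theta_t),\qquad \ell_t(\theta)\triangleq-\log\pi_\theta(a_t|s_t)+\frac\lambda2\|\theta-\bar\theta\|^2 .
$$

Its regret with weights $w_t$ is

$$
E\sum_{t<T}w_t\ell_t(\theta_t)-\min_\theta E\sum_{t<T}w_t\ell_t(\theta). \tag{2}
$$

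The choice $w_t=\gamma^t$ gives the *discounted regret* of [1, Theorem 2], and $w_t=1$ gives the *undiscounted regret*. Let $\mathcal R^{\rm dis}_T$ and $\mathcal R_T$ be their minimax values for fixed $T,\gamma,\lambda$. That is, we take the infimum over learners of the supremum over MDPs, features, meta-priors and experts.

Our upper bounds hold for every expert, including history-dependent ones. The lower bounds in Theorems 1 and 2 use only *linear experts*, meaning policies $\pi_{\theta_E}$, in MDPs that are uniformly ergodic under all policies. So both theorems hold with or without these two hypotheses of [1]. (Assumption 2 of [1] names the discounted occupancy measure as the limit distribution. We read it as uniform ergodicity, following the remark after it.)

**Difficulties of the problem.** (i) A single loss need not be convex, because the value of the next state enters with a negative sign. (ii) The gradient of a single log-likelihood can have norm of order $H$. Consecutive gradients partly cancel, and an exact answer must capture all of this cancellation. (iii) A lower bound cannot choose its losses freely. They must come from the Bellman equation of one MDP that the learner knows in advance.

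## 4 Algorithm and Theoretical Analysis

We first present the algorithm. We then reduce the problem to a quadratic game, in both directions, and state the main results.

### 4.1 The proposed algorithm

Let $\rho_0=P_0$ and $\rho_t=P(\cdot|s_{t-1},a_{t-1})$. Define

$$
\phi_t=\phi(s_t,a_t),\qquad U_t(\theta)=E_{s\sim\rho_t}V_\theta(s),\qquad \psi^\pi(s)=E^\pi\Big[\sum_{i\ge0}\gamma^i\phi(S_i,A_i)\,\Big|\,S_0=s\Big].
$$

The function $U_t$ is convex and $H$-Lipschitz, and it is known when $\theta_t$ is chosen.

**Lemma 1.** *If $\theta_t$ is a function of $(s_i,a_i)_{i<t}$, then $E\ell_t(\theta_t)=E\tilde\ell_t(\theta_t)$, where*

$$
\tilde\ell_t(\theta)\triangleq U_t(\theta)-\langle\theta,\phi_t\rangle-\gamma U_{t+1}(\theta)+\frac\lambda2\|\theta-\bar\theta\|^2 .
$$

The algorithm has two versions. The *exact* version uses $h_t=H_{T-t}$, and the *single-loop* version uses $h_t=H$. Both satisfy $h_{t-1}=1+\gamma h_t$. Put

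$$
\Lambda_t=t+h_t,\qquad y_t=\lambda(\theta_t-\bar\theta),\qquad \psi_t=E_{s\sim\rho_t}\psi^{\pi_t}(s).
$$

> **Algorithm 1.**
>
> 1. Before the trajectory starts, let $\theta_0$ minimize $U_0(\theta)+\frac{\lambda\Lambda_0}2\|\theta-\bar\theta\|^2$, and set $\pi_0=\pi_{\theta_0}$.
> 2. For $t=1,2,\dots$, observe $(s_{t-1},a_{t-1})$ and compute $\pi_t$ and $\theta_t$ by the two updates below.

**Policy update.** The single-loop version takes one step of soft policy iteration, $\pi_t(a|s)\propto\exp Q^{\pi_{t-1}}_{\theta_{t-1}}(s,a)$. The exact version uses $\pi_t=\pi_{\theta_t}$.

**Reward update.** Both versions follow

$$
\Lambda_0y_0=-\psi_0,\qquad \Lambda_ty_t=\Lambda_{t-1}y_{t-1}+\phi_{t-1}-(1-\gamma)\psi_t . \tag{3}
$$

The first equation is the optimality condition of line 1. In the exact version the second equation is implicit. Its unique solution is the minimizer of the strongly convex function

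$$
(1-\gamma)U_t(\theta)-\langle\Lambda_{t-1}y_{t-1}+\phi_{t-1},\theta\rangle+\frac{\lambda\Lambda_t}2\|\theta-\bar\theta\|^2 .
$$

**Discussion of the reward update.** MERIT-IRL continues the expert's prefix with the learned policy and counts the continuation as expert data. Update (3) uses the continuation with the opposite sign. It compares the newest expert feature $\phi_{t-1}$ with $(1-\gamma)\psi_t$, the average feature that the learned policy would collect from there on.

### 4.2 Theoretical analysis

If each $U_t$ were affine with gradient $\psi_t$, then $\tilde\ell_t(\theta)$ would equal $q_t(\lambda(\theta-\bar\theta))/\lambda$ up to a constant, where

$$
q_t(y)\triangleq\tfrac12\|y\|^2-\langle x_t,y\rangle,\qquad x_t\triangleq\phi_t+\gamma\psi_{t+1}-\psi_t .
$$

For these quadratic losses the regret of (3) satisfies an identity, which we use for both the upper and the lower bound. For $1\le t<T$ let

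$$
\eta_t\triangleq\frac1{\Lambda_{t-1}+\gamma\Lambda_t}=\frac1{(1+\gamma)t+2\gamma h_t}.
$$

**Lemma 2.** *Let $\phi_0,\dots,\phi_{T-1}$ and $\psi_0,\dots,\psi_T$ be arbitrary vectors, and let $y_0,\dots,y_{T-1}$ satisfy (3). Put $\Delta_t=y_t-y_{t-1}$ and $z=\phi_{T-1}+\gamma\psi_T+(h_{T-1}-1)y_{T-1}$. Then for every $u$,*

$$
\sum_{t<T}\big[q_t(y_t)-q_t(u)\big]=H\sum_{t=1}^{T-1}\Big[\langle\phi_{t-1},\Delta_t\rangle-\frac{\|\Delta_t\|^2}{2\eta_t}\Big]+\langle z,u-y_{T-1}\rangle-\frac T2\|u-y_{T-1}\|^2 .
$$

Convexity of $U_t$ will show that the IRL problem is no harder than this quadratic game. The next lemma shows that it is no easier.

A *labelled graph* has finitely many nodes, one of which is the start. Each node $v$ has a label $\psi(v)$ of norm at most $H$. For each $a\in\{-1,1\}$, it also has a successor $va$ and an edge label $\phi(v,a)$ of norm at most $1$. Put

$$
x(v,a)=\phi(v,a)+\gamma\psi(va)-\psi(v).
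$$

Draw an action rule $p(a|v)$ from a prior and walk on the graph according to $p$. Let $x_t=x(v_t,a_t)$, $m_t=E[x_t|a_0,\dots,a_{t-1}]$ and $W=\sum_{t<T}w_t$. Define

$$
B\triangleq\frac1{2W}E\Big\|E\Big[\sum_{t<T}w_tx_t\,\Big|\,p\Big]\Big\|^2-\frac12\sum_{t<T}w_tE\|m_t\|^2 . \tag{4}
$$

**Lemma 3.** *Fix a labelled graph with $n$ nodes and labels in $\mathbb R^d$, a prior, and $\delta>0$. There is an MDP with $2n+1$ states, $d+2n$ features and $\bar\theta=0$ in which every learner has regret (2) at least $B/\lambda-\delta$ against some linear expert. The MDP can be chosen to be either deterministic or uniformly ergodic under all policies.*

We now state the main results.

**Theorem 1.** *For all $T\ge1$, $\gamma\in[0,1)$ and $\lambda>0$,*

$$
\mathcal R_T^{\rm dis}=\frac1{2\lambda(1-\gamma)(1-\gamma^T)} .
$$

*The value is attained by playing, at every step, the minimizer of $U_0(\theta)+\frac{\lambda H_T}2\|\theta-\bar\theta\|^2$.*

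Theorem 1 is the best bound in terms of $T$, $\gamma$ and $\lambda$ that can replace Theorem 2 of [1], for any algorithm. The value decreases in $T$ because the comparator pays the meta-regularizer for longer. Since a constant learner attains it, worst-case discounted regret cannot certify that an algorithm learns from the trajectory. The next theorem removes the discount.

**Theorem 2.** *The exact version of Algorithm 1 has undiscounted regret at most $M_T/\lambda$ on every instance. For all $T\ge1$ and $\lambda>0$,*

$$
\mathcal R_T=\frac{M_T}\lambda\quad\text{if }\gamma\ge\tfrac12,\qquad\qquad \frac{M_T-1/2}\lambda\le\mathcal R_T\le\frac{M_T}\lambda\quad\text{if }\gamma<\tfrac12 .
$$

*In particular, for fixed $\gamma\in[0,1)$ and $\lambda$, we have $\mathcal R_T=\dfrac{\log T}{2\lambda(1-\gamma^2)}+O(1)$.*

So logarithmic growth is achievable and necessary once the discount is removed. The exact version needs $T$ and solves a convex problem at each step. Dropping both requirements does not change the coefficient of $\log T$.

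**Theorem 3.** *On every instance and for all $T$ simultaneously, the single-loop version of Algorithm 1 has undiscounted regret at most*

$$
\frac{M_T}\lambda+\frac{4H^2}{\lambda T}+\frac{72H^4}{\lambda^2}.
$$

## 5 Examples

The lower bound of Theorem 2 uses a binary tree of depth $T$. Its leading term already arises in a small MDP.

**Proposition 1.** *Fix $\gamma\in[0,1)$ and $\lambda>0$. Restricted to linear experts in MDPs with five states and five features, the minimax undiscounted regret is $(1+o(1))\dfrac{\log T}{2\lambda(1-\gamma^2)}$ as $T\to\infty$.*

Lemma 3 uses many actions and experts far from the meta-prior. Neither is needed to force regret proportional to the effective horizon.

**Proposition 2.** *Let $\gamma\ge0.999$ and $\lambda\le0.001$. There is a deterministic MDP with three states, four actions, two features and $\bar\theta=0$, and there are two linear experts with $\|\theta_E\|\le5$, with the following property. For every $T$, every learner has discounted regret at least $H_T/50$ against one of the two experts.*

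In this example only one bit is unknown, namely which of two exits the expert prefers. The Bayesian mixture of the two expert *policies* has total excess log-loss at most $\log2$. The lower bound comes from having to predict with a single *reward* at each step.

## 6 Conclusion

For linear rewards, the regret bound of [1] can be improved to $1/(2\lambda(1-\gamma)(1-\gamma^T))$ and no further, and this requires no observations. When all steps count equally, the optimal regret is $\log T/(2\lambda(1-\gamma^2))+O(1)$, with exact value $M_T/\lambda$ for $\gamma\ge1/2$. One policy update and one reward update per observation suffice to attain the leading term.

## References

[1] S. Liu and M. Zhu. In-trajectory inverse reinforcement learning: Learn incrementally before an ongoing trajectory terminates. NeurIPS, 2024. arXiv:2410.15612.

[2] B. Ziebart, J. A. Bagnell and A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

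[3] S. Zeng, C. Li, A. Garcia and M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. NeurIPS, 2022.

[4] N. Rhinehart and K. Kitani. First-person activity forecasting with online inverse reinforcement learning. ICCV, 2017.

[5] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[6] J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.

[7] E. Takimoto and M. Warmuth. The minimax strategy for Gaussian density estimation. COLT, 2000.

[8] W. Koolen, A. Malek, P. Bartlett and Y. Abbasi-Yadkori. Minimax time series prediction. NeurIPS, 2015.

[9] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[10] V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.

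[11] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

[12] E. Hazan, T. Koren and K. Levy. Logistic regression: Tight bounds for stochastic and online optimization. COLT, 2014.

[13] D. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: The importance of being improper. COLT, 2018.

[14] T. Haarnoja, H. Tang, P. Abbeel and S. Levine. Reinforcement learning with deep energy-based policies. ICML, 2017.

[15] S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. Operations Research, 2022.

[16] R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

## A Proof

### A.1 Notions

For a policy $\pi$, let

$$
V^\pi_\theta(s)=E^\pi\Big[\sum_{i\ge0}\gamma^i\big(r_\theta(S_i,A_i)-\log\pi(A_i|S_i)\big)\,\Big|\,S_0=s\Big],\qquad Q^\pi_\theta=r_\theta+\gamma PV^\pi_\theta .
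$$

Both are affine and $H$-Lipschitz in $\theta$, and $\nabla_\theta V_\theta^\pi=\psi^\pi$. The soft Bellman equations

$$
Q_\theta=r_\theta+\gamma PV_\theta,\qquad V_\theta(s)=\log\sum_ae^{Q_\theta(s,a)}
$$

have a unique solution, and $\pi_\theta=e^{Q_\theta-V_\theta}$. We use three standard facts [14, 15].

- **(F1)** $V_\theta=\max_\pi V^\pi_\theta$, with the maximum attained at $\pi_\theta$. Hence $V_\theta$ and $Q_\theta$ are convex and $H$-Lipschitz in $\theta$, and $\nabla_\theta V_\theta=\psi^{\pi_\theta}$.
- **(F2)** $V_\theta(s)-V_\theta^\pi(s)=E^\pi\big[\sum_{i\ge0}\gamma^i\,\mathrm{KL}\big(\pi(\cdot|S_i)\,\|\,\pi_\theta(\cdot|S_i)\big)\,\big|\,S_0=s\big]$.
- **(F3)** If $\pi'\propto\exp Q_\theta^\pi$, then $\|Q_\theta^{\pi'}-Q_\theta\|_\infty\le\gamma\|Q^\pi_\theta-Q_\theta\|_\infty$.

We also use $1+\gamma H=H$ and the following consequences of $h_{t-1}=1+\gamma h_t$:

$$
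\Lambda_t-\Lambda_{t-1}=(1-\gamma)h_t,\qquad \Lambda_{t-1}-\gamma\Lambda_t=(1-\gamma)t\ge0 . \tag{5}
$$

### A.2 Proof of Lemma 1

The Bellman equations give $-\log\pi_\theta(a_t|s_t)=V_\theta(s_t)-\langle\theta,\phi_t\rangle-\gamma U_{t+1}(\theta)$. Given $(s_i,a_i)_{i<t}$, the parameter $\theta_t$ is fixed and $s_t\sim\rho_t$. Hence $EV_{\theta_t}(s_t)=EU_t(\theta_t)$. ∎

### A.3 Proof of Lemma 2

For $0\le t<T$ define

$$
\Psi_t=\sum_{i<t}q_i(y_i)+\langle\psi_t,y_t\rangle+\frac{\Lambda_t+h_t}2\|y_t\|^2 .
$$

Since $h_0=\Lambda_0$ and $\psi_0=-\Lambda_0y_0$, we have $\Psi_0=0$. For $t\ge1$, write $y=y_t$ and $y'=y_{t-1}$. Using $h_{t-1}=1+\gamma h_t$,

$$
\Psi_t-\Psi_{t-1}=-\langle\phi_{t-1},y'\rangle+\langle\psi_t,y-\gamma y'\rangle+\frac{\Lambda_t+h_t}2\|y\|^2-\frac{\Lambda_{t-1}+\gamma h_t}2\|y'\|^2 .
$$

Substitute $\psi_t=H(\phi_{t-1}-\Lambda_ty+\Lambda_{t-1}y')$ from (3) and $h_t=H(\Lambda_t-\Lambda_{t-1})$ from (5). The terms containing $\phi_{t-1}$ sum to $H\langle\phi_{t-1},y-y'\rangle$. The other coefficients are

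$$
\begin{aligned}
\langle y,y'\rangle&:\quad H(\gamma\Lambda_t+\Lambda_{t-1})=H/\eta_t,\\
\|y\|^2&:\quad -H\Lambda_t+\tfrac12(\Lambda_t+h_t)=-H/(2\eta_t),\\
\|y'\|^2&:\quad -\gamma H\Lambda_{t-1}-\tfrac12(\Lambda_{t-1}+\gamma h_t)=-H/(2\eta_t).
\end{aligned}
$$

Therefore $\Psi_{T-1}=H\sum_{t=1}^{T-1}\big[\langle\phi_{t-1},\Delta_t\rangle-\|\Delta_t\|^2/(2\eta_t)\big]$.

Now let $y=y_{T-1}$. Since $\Lambda_{T-1}=T+h_{T-1}-1$, adding the last loss gives

$$
\sum_{t<T}q_t(y_t)=\Psi_{T-1}-\langle z,y\rangle-\frac T2\|y\|^2 .
$$

Summing (3) gives $\sum_{t<T}x_t=\Lambda_{T-1}y+\phi_{T-1}+\gamma\psi_T=Ty+z$. Hence $\sum_{t<T}q_t(u)=\frac T2\|u\|^2-\langle Ty+z,u\rangle$. Subtracting proves the identity. ∎

### A.4 Proof of Lemma 3

**Step 1: extra coordinates.** For $\xi\in(0,1)$, replace $\phi(v,a)$ by $(\xi\phi(v,a),\sqrt{1-\xi^2}\,e_{v,a})$ and $\psi(v)$ by $(\xi\psi(v),0)$, where the $e_{v,a}$ are $2n$ orthonormal vectors. The norm constraints are preserved, and $B$ converges to its original value as $\xi\to1$. So we may assume that every function of $(v,a)$ has the form $\langle\theta,\phi(v,a)\rangle$ for some $\theta$ orthogonal to all the $\psi(v)$.

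**Step 2: the MDP.** The states are the nodes, a holding state $\hat v$ for each node $v$, and an absorbing sink with zero features. The initial state is the start node. Every state has $K$ actions.

- At a node $v$, the action $a\in\{-1,1\}$ has feature $\phi(v,a)$ and leads to $va$.
- The other $K-2$ actions at $v$ have feature $(1-\gamma)\psi(v)$ and lead to $\hat v$.
- At $\hat v$, every action has feature $(1-\gamma)\psi(v)$ and stays at $\hat v$.

Finally, every transition is redirected to the sink with probability $\kappa\ge0$. For $\kappa=0$ the MDP is deterministic. For $\kappa>0$ and any policy, the law of $s_t$ is within $(1-\kappa)^t$ of the point mass at the sink in total variation.

Let $\Theta_K=\{\theta:\frac\lambda2\|\theta\|^2\le\log K\}$. The parameter $0$ induces the uniform policy and has loss $\log K$. Every parameter outside $\Theta_K$ has a larger loss at every state-action pair. So we may assume that the learner plays in $\Theta_K$.

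**Step 3: the losses are nearly quadratic.** Let $\kappa=0$. Then $V_\theta(\hat v)=H\log K+\langle\theta,\psi(v)\rangle$. Put $D(v)=V_\theta(v)-V_\theta(\hat v)$. The Bellman equations give

$$
D(v)=\log\frac{K-2+\sum_{a=\pm1}e^{\langle\theta,x(v,a)\rangle+\gamma D(va)}}K, \tag{6}
$$

$$
-\log\pi_\theta(a|v)=\log K-\langle\theta,x(v,a)\rangle+D(v)-\gamma D(va)\qquad(a=\pm1).
$$

Since $\|x\|\le2H$, on $\Theta_K$ we have $e^{\langle\theta,x\rangle}\le e^{2H\sqrt{2\log K/\lambda}}=o(K)$. The right side of (6) is a $\gamma$-contraction in $D$. It maps $\{\|D\|_\infty\le1\}$ into $\{\|D\|_\infty\le\delta_K\}$, where $\delta_K\to0$ does not depend on $\theta\in\Theta_K$. For large $K$ its fixed point therefore satisfies $\|D\|_\infty\le\delta_K$. Along any walk on the graph,

$$
\big|\ell_t(\theta)-\log K-q_t(\lambda\theta)/\lambda\big|\le2\delta_K\qquad\text{for all }\theta\in\Theta_K . \tag{7}
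$$

**Step 4: regret along the random walk.** Given the earlier actions, $Eq_t(y)$ is minimized at $y=m_t$. Hence every learner has $Eq_t(\lambda\theta_t)\ge-\frac12E\|m_t\|^2$.

As comparator take $\theta_p=E[\sum_tw_tx_t|p]/(\lambda W)$. Its norm is at most $2H/\lambda$, so it lies in $\Theta_K$ for large $K$. It satisfies

$$
E\Big[\sum_tw_tq_t(\lambda\theta_p)\,\Big|\,p\Big]=-\frac1{2W}\Big\|E\Big[\sum_tw_tx_t\,\Big|\,p\Big]\Big\|^2 .
$$

By (7), the regret against $\theta_p$, averaged over the prior, is at least $B/\lambda-4W\delta_K$.

**Step 5: linear experts.** Fix $K$. By Step 1, for each $p$ and $N>0$ there is a $\theta_E$ whose reward is $\log(1+Np(a|v))$ on the graph edges and zero elsewhere. Holding states and the sink then have value $H\log K$.

At every node the two exponentiated edge rewards sum to $N+2$. By uniqueness of the Bellman solution, all nodes share one value $H\log K+c$. The rewards are nonnegative, so $c\ge0$. With $g=e^{\gamma(1-\kappa)c}\ge1$,

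$$
\pi_{\theta_E}(a|v)=\frac{(1+Np(a|v))\,g}{(N+2)g+K-2}\ge\frac N{N+K}\,p(a|v).
$$

As $N\to\infty$ and $\kappa\to0$, the law of the expert's first $T$ steps therefore converges in total variation to the law of the walk, uniformly in $p$.

For every state-action pair, the loss is continuous in $(\theta,\kappa)$ on the compact set $\Theta_K\times[0,1]$. It is thus bounded there, and it converges uniformly in $\theta$ as $\kappa\to0$. So the bound of Step 4 changes by $o(1)$, uniformly over learners. Choose $K$ large, then $N$ large and $\kappa$ small or zero. The average regret is then strictly greater than $B/\lambda-\delta$, and so is the regret against some expert. ∎

### A.5 Proof of Theorem 1

**Upper bound.** The discounted losses telescope to $\sum_{t<T}\gamma^t\tilde\ell_t=G-F$, where

$$
G(\theta)=U_0(\theta)+\frac{\lambda H_T}2\|\theta-\bar\theta\|^2,\qquad F(\theta)=\sum_{t<T}\gamma^t\langle\theta,\phi_t\rangle+\gamma^TU_T(\theta).
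$$

The function $G$ is $\lambda H_T$-strongly convex and does not depend on the trajectory. The function $F$ is Lipschitz with constant $H_T+\gamma^TH=H$. Let $\theta^\circ$ minimize $G$, and let $r=\|\theta-\theta^\circ\|$. Then

$$
(G-F)(\theta^\circ)-(G-F)(\theta)\le Hr-\frac{\lambda H_T}2r^2\le\frac{H^2}{2\lambda H_T}=\frac1{2\lambda(1-\gamma)(1-\gamma^T)} .
$$

Take expectations and apply Lemma 1.

**Lower bound.** Use scalar labels on three nodes $o,-1,1$. At the start node $o$, set $\psi(o)=0$, $oa=a$ and $\phi(o,a)=a$. At $v=\pm1$, set $\psi(v)=Hv$, $va=v$ and $\phi(v,a)=v$. Then $x_0=Ha_0$, and $x_t=0$ for $t\ge1$.

Let the prior be uniform on the two rules "always $1$" and "always $-1$". Every $m_t$ vanishes, so $B=H^2/(2H_T)$. Apply Lemma 3 and let $\delta\to0$. ∎

### A.6 Proof of Theorem 2

**Upper bound.** We first treat both versions of the algorithm together. Fix a comparator $\theta$ and put $u=\lambda(\theta-\bar\theta)$. For the analysis only, set $\pi_T=\pi_\theta$ and define $\psi_T$ from it.

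For $0\le t\le T$, let $\hat U_t(\theta')=E_{s\sim\rho_t}V^{\pi_t}_{\theta'}(s)$. This function is affine with gradient $\psi_t$, and $\hat U_t\le U_t$ by (F1). For $t<T$ put $\varepsilon_t=U_t(\theta_t)-\hat U_t(\theta_t)$.

In $\sum_{t<T}[\tilde\ell_t(\theta_t)-\tilde\ell_t(\theta)]$, the functions $U_t$ contribute

$$
\big[U_0(\theta_0)-U_0(\theta)\big]+\sum_{t=1}^{T-1}\big[U_t(\theta_t)-\gamma U_t(\theta_{t-1})-(1-\gamma)U_t(\theta)\big]+\gamma\big[U_T(\theta)-U_T(\theta_{T-1})\big].
$$

In the terms with a minus sign, use $U_t\ge\hat U_t$. In the others, use $U_t(\theta_t)=\hat U_t(\theta_t)+\varepsilon_t$ and $U_T(\theta)=\hat U_T(\theta)$. The coefficients in each bracket sum to zero, so the constant part of each $\hat U_t$ cancels. This gives

$$
\sum_{t<T}\big[\tilde\ell_t(\theta_t)-\tilde\ell_t(\theta)\big]\le\frac1\lambda\sum_{t<T}\big[q_t(y_t)-q_t(u)\big]+\sum_{t<T}\varepsilon_t .
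$$

Apply Lemma 2 and maximize each concave quadratic on its right side, using $\|\phi_{t-1}\|\le1$. On every trajectory,

$$
\sum_{t<T}\big[\tilde\ell_t(\theta_t)-\tilde\ell_t(\theta)\big]\le\frac1\lambda\Big[\frac H2\sum_{t=1}^{T-1}\eta_t+\frac{\|z\|^2}{2T}\Big]+\sum_{t<T}\varepsilon_t . \tag{8}
$$

In the exact version, $\varepsilon_t=0$ and $h_{T-1}=1$, so $\|z\|\le1+\gamma H=H$. The right side of (8) is then at most $M_T/\lambda$. Lemma 1 gives the regret bound.

**Lower bound.** Let $h_t=H_{T-t}$ and set $\eta_T=1/T$. We construct a graph on which (3) is the best response and the maximizations leading to (8) are tight.

*Construction.* Let $b_0=0$ and $b_t=\eta_t$ for $1\le t\le T$. If $\gamma<1/2$ and $T\ge2$, reset $b_1=0$. By (5) we have $\gamma\Lambda_t\le\Lambda_{t-1}$, and hence

$$
\gamma\Lambda_t\eta_t\le\tfrac12\quad(1\le t<T),\qquad\gamma\eta_{t-1}\le\eta_t\quad(2\le t<T). \tag{9}
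$$

Since $\Lambda_{T-1}=T$, the first inequality also gives $\gamma\eta_{T-1}\le\eta_T$. Thus $\gamma b_t\le b_{t+1}$ for all $t<T$.

The graph is the binary tree of depth $T$. Let $e_0,\dots,e_{T-1}$ be orthonormal. Along the path $a_0,\dots,a_{T-1}$, define

$$
\Delta_0=0,\qquad\Delta_{t+1}=\gamma\Delta_t+\sqrt{b_{t+1}^2-\gamma^2b_t^2}\;a_te_t,\qquad y_t=\sum_{i\le t}\Delta_i .
$$

Then $\langle\Delta_i,\Delta_j\rangle=\gamma^{j-i}b_i^2$ for $i\le j$. Label the edges and nodes of the path by

$$
\phi_t=\frac{\Delta_{t+1}}{\eta_{t+1}},\qquad\psi_t=\gamma H\Lambda_t\Delta_t-h_ty_t\quad(0\le t<T),\qquad\psi_T=H\phi_{T-1}.
$$

These labels are well defined on the tree, since $\psi_t$ depends only on $a_0,\dots,a_{t-1}$ and $\phi_t$ only on $a_0,\dots,a_t$. The leaves loop to themselves with zero edge labels.

*The labels satisfy the norm constraints.* Clearly $\|\phi_t\|\le1$, $\psi_0=0$ and $\|\psi_T\|=H$. Let $1\le t<T$. Since $\langle\Delta_t,y_t\rangle\ge0$, (9) gives

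$$
\|\psi_t\|^2\le H^2/4+h_t^2\|y_t\|^2 .
$$

Let $j=1$ if $\gamma\ge1/2$, and $j=2$ otherwise. For $i\le t$ we have $h_i\ge h_t$, so

$$
\|y_t\|^2\le(1+\gamma)H\sum_{i\le t}b_i^2\le\sum_{i\ge j}\frac{(1+\gamma)H}{((1+\gamma)i+2\gamma h_t)^2}\le\frac H{(1+\gamma)(j-\frac12)+2\gamma h_t}.
$$

The last step bounds the sum of a convex function by its integral from $j-\frac12$. After multiplication by $h_t^2$, the right side is increasing in $h_t$. Since $h_t\le H$,

$$
h_t^2\|y_t\|^2\le\frac{H^2}{(1-\gamma^2)(j-\frac12)+2\gamma}.
$$

The denominator is at least $11/8$ when $\gamma\ge1/2$, and at least $3/2$ when $\gamma<1/2$. Both exceed $4/3$, so $\|\psi_t\|\le H$.

*The vectors $y_t$ satisfy (3).* We have $y_0=\psi_0=0$. For $1\le t<T$, (5) gives

$$
\phi_{t-1}-(1-\gamma)\psi_t=\Lambda_{t-1}\Delta_t+(1-\gamma)h_ty_t=\Lambda_ty_t-\Lambda_{t-1}y_{t-1}.
$$

*The vectors $y_t$ are the conditional means.* For $t\le T-2$, substitute $y_{t+1}=y_t+\Delta_{t+1}$ and use (5):

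$$
\begin{aligned}
\phi_t+\gamma\psi_{t+1}&=(\Lambda_t+\gamma H\Lambda_{t+1}-\gamma h_{t+1})\Delta_{t+1}-\gamma h_{t+1}y_t\\
&=H\Lambda_t\Delta_{t+1}-(h_t-1)y_t .
\end{aligned}
$$

The last expression is also correct for $t=T-1$, where it equals $HT\Delta_T$. Subtracting $\psi_t$ gives

$$
x_t=y_t+H\Lambda_t(\Delta_{t+1}-\gamma\Delta_t).
$$

Under the prior, $p$ follows a uniformly random sign sequence. The second term above is a fixed multiple of $a_te_t$, so $m_t=y_t$.

*The value.* Given $p$ the walk is deterministic, and $Eq_t(y_t)=-\frac12E\|m_t\|^2$. Hence (4) becomes

$$
B=E\max_u\sum_{t<T}[q_t(y_t)-q_t(u)].
$$

Here $\langle\phi_{t-1},\Delta_t\rangle=b_t^2/\eta_t$ and $\|z\|=H$, so Lemma 2 gives

$$
B=\frac H2\sum_{t=1}^{T-1}\frac{b_t^2}{\eta_t}+\frac{H^2}{2T}.
$$

If $\gamma\ge1/2$ or $T=1$, this is $M_T$. Otherwise it is $M_T-H\eta_1/2$, and $H\eta_1\le1/((1-\gamma)(1+3\gamma))\le1$. Lemma 3 completes the lower bound.

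The asymptotic formula follows from (1), because $1\le H_{T-t}\le H$. ∎

### A.7 Proof of Theorem 3

We bound the terms of (8) with $h_t=H$. Since $H\ge H_{T-t}$, each $\eta_t$ is at most the corresponding summand in (1). By (3), $\|y_t\|\le(H+2t)/(H+t)\le2$, so $\|z\|\le3H$. The bracket in (8) is therefore at most $M_T+4H^2/T$.

It remains to bound $\sum_t\varepsilon_t$, where $\varepsilon_0=0$. For $t\ge1$, let $d_t=\|\theta_t-\theta_{t-1}\|$. By (3),

$$
\Lambda_t(y_t-y_{t-1})=\phi_{t-1}-(1-\gamma)\psi_t-y_{t-1}.
$$

Hence $d_t\le4/(\lambda(t+H))$ and $\sum_td_t^2\le16/(\lambda^2H)$.

Let $\omega_t=\|Q^{\pi_t}_{\theta_t}-Q_{\theta_t}\|_\infty$ and $\zeta_t=\|Q^{\pi_{t-1}}_{\theta_{t-1}}-Q_{\theta_t}\|_\infty$. We have $\omega_0=0$. By (F3) and the Lipschitz bounds,

$$
\omega_t\le\gamma\omega_{t-1}+2Hd_t,\qquad\zeta_t\le\omega_{t-1}+Hd_t .
$$

Unrolling the first recursion and applying Young's convolution inequality gives $\|\omega\|_2\le2H^2\|d\|_2$. It follows that $\|\zeta\|_2\le3H^2\|d\|_2$.

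The logits of $\pi_t$ and $\pi_{\theta_t}$ differ by at most $\zeta_t$. By Hoeffding's lemma, their KL divergence is at most $\zeta_t^2/2$ at every state. Then (F2) gives $\varepsilon_t\le H\zeta_t^2/2$, and

$$
\sum_t\varepsilon_t\le\frac H2\cdot9H^4\cdot\frac{16}{\lambda^2H}=\frac{72H^4}{\lambda^2}.
$$

Lemma 1 completes the proof. ∎

### A.8 Proof of Proposition 1

The upper bound follows from Theorem 2. For the lower bound, take two nodes $v=\pm1$ with

$$
va=a,\qquad\phi(v,a)=a,\qquad\psi(v)=\frac{\gamma v}{1-\gamma^2}.
$$

Then $x(v,a)=(a-\gamma v)/(1-\gamma^2)$. Fix $0<r<1-\gamma$. Draw $\mu$ from the density proportional to $(r^2-\mu^2)^2$ on $[-r,r]$, which has finite Fisher information $I_0$. Let $p(a|v)=(1+a(\gamma v+\mu))/2$.

Given $\mu$ and the past, $x_t$ has mean $\mu/(1-\gamma^2)$. With $\hat\mu_t=E[\mu|a_0,\dots,a_{t-1}]$, equation (4) becomes

$$
B=\frac1{2(1-\gamma^2)^2}\sum_{t<T}E(\mu-\hat\mu_t)^2 .
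$$

Each action has conditional Fisher information at most $I=1/(1-(\gamma+r)^2)$ about $\mu$. The van Trees inequality [16] bounds the Bayes squared error below by the reciprocal of the sum of the prior's information and the data's expected information. It applies because the likelihood is smooth and positive, and the prior is smooth and vanishes at $\pm r$. Thus $E(\mu-\hat\mu_t)^2\ge1/(I_0+tI)$, and

$$
\liminf_{T\to\infty}\frac B{\log T}\ge\frac{1-(\gamma+r)^2}{2(1-\gamma^2)^2}.
$$

Apply Lemma 3 with $n=2$ and $d=1$, and let $r\to0$. ∎

### A.9 Proof of Proposition 2

**The MDP.** At the initial state $o$, two actions stay at $o$ and have features $(1,0)$ and $(0,0)$. The other two actions are exits with features $(0,\pm1)$. Each exit leads to its own absorbing state, where all four actions have the feature of that exit. Every $\pi_\theta$ is uniform in the absorbing states.

Write $\theta=(\alpha,\beta)$ and $c=V_\theta(o)-H\log4$. The four action probabilities at $o$ are

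$$
\tfrac14e^{\alpha-c/H},\qquad\tfrac14e^{-c/H},\qquad\tfrac14e^{H\beta-c},\qquad\tfrac14e^{-H\beta-c},
$$

and $c$ is the unique number that makes them sum to one. In particular, $c\ge H\log\frac{1+e^\alpha}4$.

**The experts.** Take $\theta_E=(\log63,\pm\beta_E)$, where $\beta_E\ge0$ solves $\cosh(H\beta_E)=\frac2H(16/\gamma)^H$. Then $c=H\log(16/\gamma)$. Also $\beta_E\le\log(16/\gamma)<2.78$, so $\|\theta_E\|\le5$.

Choose the sign uniformly at random. The two experts give the same probabilities to the staying actions. So $s_t=o$ has probability $\gamma^t$, and on that event the conditional law of $a_t$ given the past is

$$
\bar p=\Big(\tfrac{63}{64}\gamma,\ \tfrac1{64}\gamma,\ \tfrac{1-\gamma}2,\ \tfrac{1-\gamma}2\Big).
$$

Each expert's entropy at $o$ is at most the entropy of $\bar p$, which is below $0.09$ for $\gamma\ge0.999$.

**The learner.** Every $\pi_\theta(\cdot|o)$ has expected log-loss at least $0.16$ under $\bar p$. There are two cases.

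- If $\alpha\ge\log7$, then $c\ge H\log2$. The exits alone contribute $(1-\gamma)(\log4+c)\ge\log2$.
- If $\alpha<\log7$, the first action has conditional probability below $7/8$ given that the policy stays. The staying actions contribute at least $\gamma\big(\frac{63}{64}\log\frac87+\frac1{64}\log8\big)>0.16$.

Use $\theta_E$ as the comparator and discard the learner's nonnegative penalty. The discounted regret, averaged over the two experts, is at least

$$
0.07\sum_{t<T}\gamma^{2t}-\frac{25\lambda}2H_T\ge(0.035-0.0125)H_T\ge\frac{H_T}{50}.\qquad∎
$$

## B Limitations

For $\gamma<1/2$, Theorem 2 leaves an additive gap of $1/(2\lambda)$. The exact values are suprema over instances whose number of actions, expert norm and mixing time are unrestricted. They may be smaller when these quantities are fixed. Algorithm 1 computes feature expectations from the known dynamics, whereas MERIT-IRL estimates them from rollouts. Nonlinear rewards and the local regret of [1] are not treated here.
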